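# Exact Minimax Rates for Unbounded Density Ratios: Adaptive Estimation under Light and Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density ratios met in applications often have unbounded domains and ranges. For ratios in a local Hölder class of smoothness $\beta$, Xu, Yu and Huang showed that deep ReLU networks attain the rate $n^{-2\beta/(2\beta+d)}$ up to a power of $\log n$ larger than eight, provided that both the covariate and the ratio are sub-exponential. In this paper, we remove the logarithmic factors from both the source risk and the target risk, and we remove the tail assumption on the ratio. We then give a necessary and sufficient condition on the covariate tail for this rate to be attainable. When the covariate and the ratio have polynomial tails, we determine both minimax risks up to constants, for all tail indices and all pairs of sample sizes. One ReLU network estimator attains all these rates without knowledge of the smoothness, the growth or the tails.

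## 1. Introduction

The ratio of two probability densities is the weight that turns averages under one distribution into averages under the other. It is therefore a basic quantity in covariate shift correction, importance sampling and causal inference. In this paper, we determine how accurately it can be estimated when neither its domain nor its range is bounded.

Let $P$ and $Q$ be the laws of a source covariate $X^s$ and a target covariate $X^t$ in $\mathbb R^d$, and suppose that $r_0=dQ/dP$ exists. We observe two independent i.i.d. samples, $X^s_1,\dots,X^s_N$ from $P$ and $X^t_1,\dots,X^t_n$ from $Q$. For a smoothness index $\beta>0$, we write
$$\theta=\frac{2\beta}{2\beta+d}.$$

Xu, Yu and Huang [12] introduced local Hölder classes for this problem. They let the rescaled Hölder norm of $r_0$ on $[-u,u]^d$ grow like $u^m$, and they assumed that $\|X^s\|_\infty$ and $r_0(X^s)$ are sub-exponential. For $N=n$ and $\kappa\in(0,1]$, their Theorem 3.1 bounds the source risk of a least squares network by a multiple of
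$$n^{-\theta}(\log n)^{(8+4\kappa)\vee 2m}.$$
The bound on the target risk has one more logarithm, and the depth of the network depends on $\beta$. Their result for the logistic loss has larger logarithmic factors and also restricts the tail of $1/r_0$.

Several other works are close to ours. Feng et al. [3] estimate a truncated ratio on a cube under moment conditions. Zheng et al. [14] obtain rates that are optimal up to logarithms on bounded supports, with extensions to unbounded supports and ratios. Liu et al. [9] treat unbounded ratios on a compact space under a kernel source condition on the relative density ratio, and lose a power of $n$ in passing to the ratio itself. Holzmann and Meister [5] attain $(N\wedge n)^{-\theta}$ without logarithms, at points and on compact sets. They require bounded densities, a local lower bound on the source mass and a bandwidth that depends on $\beta$. Nagler [10] removes the logarithms for ReLU regression on a cube. To our knowledge, the exact minimax risk for a local Hölder ratio on $\mathbb R^d$ has not been determined, even for light tails.

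This paper makes three contributions. Firstly, we prove a risk bound for every source distribution and every growth of the Hölder norm (Theorem 3.1). It gives the exact rate $(N\wedge n)^{-\theta}$ in both domains under weaker assumptions than those of [12] (Theorem 3.3). Secondly, we characterize the covariate tails that permit this rate (Theorem 4.1), and we find the exact minimax rates for polynomial tails (Theorem 4.2). Thirdly, all upper bounds hold for the same estimator, whose definition involves no unknown quantity.

Our construction uses several known ideas. The least squares criterion is due to Kanamori, Hido and Sugiyama [6], and truncation of the ratio appears in [3, 12]. The complexity penalty follows Barron [1] and Barron and Cover [2]. Smoothing more coarsely far from the origin is familiar from regression with unbounded design [7]. Phase transitions caused by tails are known in density estimation [4] and in regression under covariate shift [13]. What we add is a decomposition of the *range* of $r_0$ into dyadic bands. Each band can be fitted without any tail assumption, and the bands above the relevant range are rarely used, so that no truncation level has to be chosen.

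Section 2 fixes the notation and the function classes. Section 3 defines the estimator and bounds its error. Section 4 treats heavy tails, and Section 5 concludes. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Source and target risks

For an estimator $\tilde r$ and $\nu\in\{2,3\}$, let
$$\mathcal R_\nu(\tilde r)=\mathbb E\int(\tilde r-r_0)^2\,r_0^{\nu-2}\,dP .$$
Thus $\mathcal R_2$ is the source risk $\mathcal R^s$ of [12], and $\mathcal R_3$ is the target risk $\mathcal R^t$. For a class $\mathcal C$ of pairs $(P,Q)$, the minimax risk is $\mathcal M_\nu(\mathcal C)=\inf_{\tilde r}\sup_{\mathcal C}\mathcal R_\nu(\tilde r)$, with the infimum over all estimators. The constants in $\lesssim$ and $\asymp$ never depend on $N$ or $n$.

### 2.2. Local Hölder class

Let $\mathcal H^\beta([0,1]^d,b)$ consist of the functions whose partial derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $b$, and whose derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous in the Euclidean norm with exponent $\beta-\lceil\beta\rceil+1$ and constant $b$. We call the least such $b$ the Hölder norm.

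**Definition 2.1** (Local Hölder class [12]). A function $f$ belongs to $\mathcal H^\beta_{\rm Loc}(\mathbb R^d,B_u)$ if $x\mapsto f(2ux-u1_d)$ belongs to $\mathcal H^\beta([0,1]^d,B_u)$ for every $u>0$.

We take $B_u$ to be nondecreasing and at least one. It suffices that $r_0$ agrees $P$-almost surely with a member of the class, which we also denote by $r_0$.

**Remark 1.** Suppose that $B_u=c(1+u^m)$ with $m<\beta$. On $[-u,u]^d$, the derivatives of top order have Hölder constant at most $B_u/(2u)^\beta$, which tends to zero. The class then contains only polynomials. For this reason our lower bounds assume $m\ge\beta$.

### 2.3. Neural networks

A ReLU network of depth $L$ and width $M$ has $L$ hidden layers with at most $M$ units each. Finite maxima and minima of ReLU networks are again ReLU networks. In particular, this covers the truncation $T_{a,b}(y)=(y\vee a)\wedge b$.

**Definition 2.2** (Admissible dictionary). A countable family $\mathcal D$ of ReLU networks on $\mathbb R^d$, with complexities $\Delta(\phi)\ge1$, is admissible if:

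(i) $\sum_{\phi\in\mathcal D}e^{-\Delta(\phi)}\le1$;

(ii) for every $\beta>0$ there is $C_\beta$ such that, whenever $b\ge1$, $0<\epsilon\le b$ and $g\in\mathcal H^\beta([0,1]^d,b)$, some $\phi\in\mathcal D$ satisfies
$$\sup_{[0,1]^d}|\phi-g|\le\epsilon,\qquad \Delta(\phi)\le C_\beta\{(b/\epsilon)^{d/\beta}+\log b\}.$$

For integers $M\ge d$ and $L\ge1$, let $\mathcal F_{M,L}$ be the set of networks of width $M$ and depth $L$ whose parameters are integer multiples of $(M+1)^{-3(L+1)}$ in $[-1,1]$.

**Lemma 2.3.** *(a) An admissible dictionary exists.*

*(b) An explicit one consists of the networks $2^h\phi$ with $h\in\{1,2,\dots\}$, $M\ge d$, $L\ge1$ and $\phi\in\mathcal F_{M,L}$, with complexity*
$$\Delta=h+5(L+1)^2(M+1)^2\log(M+1).$$

Part (a) uses only classical results, while part (b) uses the approximation theorem of [10]. All our theorems hold for any admissible dictionary. We fix one from now on, and constants may depend on it.

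## 3. Density ratio estimation: error analysis

### 3.1. Estimation based on bandwise least squares loss

We divide the domain into the shells
$$A_0=\{\|x\|_\infty\le1\},\qquad A_j=\{2^{j-1}<\|x\|_\infty\le2^j\},\quad j\ge1,$$
and put $S_j=A_{j-1}\cup A_j\cup A_{j+1}$, where $A_{-1}=\emptyset$. The map $\pi_j(x)=2^{-j-2}x+\frac12 1_d$ sends $S_j$ into $[0,1]^d$. Let $\chi_j$ be a continuous piecewise linear function of $\|x\|_\infty$, with values in $[0,1]$, that equals one on $A_j$ and zero outside $S_j$.

We cover the range by the bands $[2^l\lambda_l,2^{l+1}]$, $l\ge0$, where $\lambda_0=0$ and $\lambda_l=1/2$ for $l\ge1$. In band $l$, the function to be estimated is
$$g_l=T_{\lambda_l,2}(r_0/2^l).$$
For each pair $(j,l)$, consider the empirical loss
$$\hat J_{jl}(f)=\frac1N\sum_{i=1}^N(f^2\mathbf 1_{S_j})(X_i^s)-\frac{2}{2^ln}\sum_{i=1}^n(f\mathbf 1_{S_j})(X^t_i),$$
and define
$$N_l=N\wedge 2^ln,\qquad v_l=\frac{4^l}{N_l}=\frac{4^l}N\vee\frac{2^l}{n}.$$

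Let $\mathcal D_0$ be $\mathcal D$ together with one extra element, the zero function, with complexity $\Delta(0)=0$. Write $f_\phi=T_{\lambda_l,2}(\phi\circ\pi_j)$, and set
$$\hat\phi_{jl}=\mathop{\rm argmin}_{\phi\in\mathcal D_0}\Big\{\hat J_{jl}(f_\phi)+\frac{64\,\Delta(\phi)}{N_l}\Big\},\qquad \hat g_{jl}=f_{\hat\phi_{jl}}. \tag{1}$$
The minimum exists, because the loss is bounded and only finitely many $\phi$ have complexity below any given number. Ties are broken by a fixed enumeration. Our estimator is
$$\hat r=\max_{j,l\ge0}\;2^l\min\{\hat g_{jl},\ 2(\hat g_{jl}-\lambda_l),\ 2\chi_j\}. \tag{2}$$

Compared with $\phi=0$, a candidate lowers the loss by at most $4/2^l$, and it cannot lower the loss if $S_j$ contains no target observation. Hence $\hat\phi_{jl}=0$ if $2^l>N$ or if $S_j$ contains no target observation. The corresponding terms of (2) vanish, so $\hat r$ is a finite ReLU network.

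### 3.2. Error bounds

Let $I_0=[0,2]$ and $I_i=(2^i,2^{i+1}]$ for $i\ge1$. Our bound depends on the distribution only through the masses
$$p_{ji}=P(A_j\cap\{r_0\in I_i\}).$$

**Theorem 3.1.** *Assume that $r_0\in\mathcal H^\beta_{\rm Loc}(\mathbb R^d,B_u)$ for some $\beta>0$. Then, for $N,n\ge1$ and $\nu\in\{2,3\}$,*
$$\mathcal R_\nu(\hat r)\le C\sum_{j,i\ge0}2^{(\nu-2)i}\min\Big\{4^ip_{ji},\ \big(p_{ji}B_{2^{j+2}}^2\big)^{1-\theta}v_i^{\theta}\Big\},$$
*where $C$ depends only on $\beta$ and $d$.*

The first entry of the minimum is the cost of ignoring the set $A_j\cap\{r_0\in I_i\}$. The second is the cost of estimating $r_0$ there at the best resolution. The estimator pays the smaller of the two on every such set. No tail condition is imposed, and $P$ need not have a Lebesgue density.

**Corollary 3.2.** *Under the assumption of Theorem 3.1,*
$$\mathcal R_\nu(\hat r)\le C\,(N\wedge n)^{-\theta}\sum_{j\ge0}B_{2^{j+2}}^{\,\nu}\,P(A_j)^{1-\theta},$$
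*where $C$ depends only on $\beta$ and $d$.*

We now specialize to the setting of [12].

**Theorem 3.3.** *Assume that*

*(i) $r_0\in\mathcal H^\beta_{\rm Loc}(\mathbb R^d,c(1+u^m))$, with $\beta>0$, $c\ge1$ and $m\ge0$;*

*(ii) $\mathbb E\exp(\varsigma\|X^s\|_\infty)\le c'$, with $\varsigma>0$ and $c'>e^\varsigma$.*

*Then, for $N,n\ge1$,*
$$\mathcal R^s(\hat r)+\mathcal R^t(\hat r)\le C\,(N\wedge n)^{-\frac{2\beta}{2\beta+d}},$$
*where $C$ depends only on $\beta,d,m,c,\varsigma$ and $c'$. If $m\ge\beta$, both minimax risks over this class are of exactly this order. This remains true under the additional constraint $\mathbb E\exp(\varsigma r_0(X^s))\le c'$.*

Compared with Theorem 3.1 of [12], there is no logarithmic factor, no assumption on the tail of $r_0(X^s)$, and no need to know $\beta$. The model of their logistic result is a submodel of ours, so its bounds are also improved by $\hat r$.

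**Remark 2.** Dropping the tail assumption on the ratio matters in simple examples. In the gamma design used for the simulations in [12], $r_0(x)$ is proportional to $x_1\cdots x_d$, and $P(r_0>u)\ge\exp(-Cu^{1/d})$ for $u\ge1$. An estimator bounded by $(\log n)^{1+\kappa}$ therefore has source risk at least $\exp\{-C'(\log n)^{2/d}\}$. For $d\ge3$, this decays more slowly than every power of $n$, whereas Theorem 3.3 applies with every $\beta$.

A Gaussian mean shift violates both the growth condition and the tail condition on $r_0$ in [12]. Here $B_u\le Ce^{Cu}$ and $P(A_j)\le C\exp(-4^j/C)$, so Corollary 3.2 again gives $(N\wedge n)^{-\theta}$ for every $\beta$.

## 4. Minimax rates under heavy tails

### 4.1. When is the classical rate attainable?

The series in Corollary 3.2 gives the exact condition.

**Theorem 4.1.** *Assume that*

*(i) $B_u=c(1+G(u))$ with $c\ge1$, where $G(u)/u^\beta$ is positive and nondecreasing, and $\sup_{u>0}G(2u)/G(u)<\infty$;*

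*(ii) $\mathcal C$ is the class of all pairs with $r_0\in\mathcal H^\beta_{\rm Loc}(\mathbb R^d,B_u)$ and $P(A_j)\le\bar p_j$ for $j\ge1$, where $\bar p_j\in[0,1]$ are given.*

*Then, for $\nu\in\{2,3\}$, we have $\mathcal M_\nu(\mathcal C)\lesssim(N\wedge n)^{-\theta}$ if and only if*
$$\sum_{j\ge1}B_{2^j}^{\,\nu}\,\bar p_j^{\,d/(2\beta+d)}<\infty .$$
*If the series converges, $\hat r$ attains this rate. Otherwise $n^\theta\mathcal M_\nu(\mathcal C)\to\infty$ as $N=n\to\infty$.*

### 4.2. Polynomial tails

We next let the covariate and the ratio have separate tail indices. For $\vartheta>0$ and $x\ge2$, define
$$\Psi_\vartheta(x)=\begin{cases}x^{-\theta},&\vartheta>\theta,\\ x^{-\theta}\log x,&\vartheta=\theta,\\ x^{-\vartheta},&\vartheta<\theta.\end{cases}$$

**Theorem 4.2.** *Let $m\ge\beta>0$, $a,k>0$ and $c\ge1$. Let $\mathcal C$ be the class of all pairs such that*

*(i) $r_0\in\mathcal H^\beta_{\rm Loc}(\mathbb R^d,c(1+u^m))$;*

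*(ii) $\mathbb P(\|X^s\|_\infty>u)\le cu^{-a}$ and $\mathbb P(r_0(X^s)>u)\le cu^{-k}$ for all $u\ge1$.*

*Put $\bar k=k\vee(a/m)$, and let $\nu\in\{2,3\}$ and $N,n\ge2$. If $\bar k\le\nu$, then $\mathcal M_\nu(\mathcal C)=\infty$. If $\bar k>\nu$, then*
$$\mathcal M_\nu(\mathcal C)\asymp\sup_{\mathcal C}\mathcal R_\nu(\hat r)\asymp\Psi_{\zeta/D_1}(N)+\Psi_{\zeta/D_2}(n),$$
*where*
$$\zeta=1-\frac\nu{\bar k},\qquad D_1=1+\frac d\beta\Big(\frac ma-\frac1{\bar k}\Big),\qquad D_2=D_1-\frac1{\bar k}.$$

Since $D_2<D_1$, the first term dominates when $N=n$. In that case the classical rate $n^{-\theta}$ holds exactly when
$$\frac{2m}{a}+\frac1{\bar k}\Big(\nu-2+\frac{2\nu\beta}{d}\Big)<1 .$$
At equality, the minimax risk has exactly one logarithmic factor. Beyond it, the exponent changes. If only the covariate tail is restricted, so that $\bar k=a/m$, the threshold is $a=\nu m(2\beta+d)/d$, and the rate below it is $n^{-(1-\nu m/a)}$ as long as $a>\nu m$.

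Two effects appear that are absent for light tails. Firstly, the two risks can have different exponents. For $d=\beta=m=1$, $a=k=7$ and $N=n$, the source risk is of order $n^{-2/3}$, while the target risk is of order $n^{-4/7}$. Secondly, the two samples are not interchangeable. Large values of $r_0$ occur where source observations are scarce, so heavy tails slow the convergence in $N$ before they slow it in $n$.

## 5. Conclusion

We have determined the minimax source and target risks for density ratios in polynomially growing local Hölder classes, under sub-exponential and polynomial tails. In the setting of [12], neither the logarithmic factors nor the tail assumption on the ratio is intrinsic to the problem. Adaptation to the smoothness, the growth and the tails costs only a constant factor.

Our upper bounds concern the penalized estimator (2), and we do not claim them for the unpenalized estimators of [12]. As in that paper, the estimator is defined by exact empirical minimization. Its efficient computation is a separate question.

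## Appendix A. Auxiliary lemmas

### A.1. Approximation properties of neural networks

We use the following two results.

**Lemma A.1** (Kolmogorov and Tikhomirov [8]). *For each integer $s\ge1$ and each $0<\epsilon\le1$, the ball $\mathcal H^s([0,1]^d,1)$ has an $\epsilon$-net in the supremum norm of log-cardinality at most $C_{s,d}\,\epsilon^{-d/s}$.*

**Lemma A.2** (Theorem 3.1 in [10]). *There are an integer $A\ge1$ and a constant $C$, depending only on $\beta$ and $d$, with the following property. For all integers $M'\ge2$, $L'\ge1$ and every $g\in\mathcal H^\beta([0,1]^d,d^{-1/2})$, some ReLU network of width $AM'$ and depth $AL'$, with parameters in $[-1,1]$, approximates $g$ uniformly on $[0,1]^d$ within $C(M'^2L'^2\log M')^{-\beta/d}$.*

The radius $d^{-1/2}$ accounts for the use of $\|\cdot\|_\infty$ in the Hölder condition of [10].

*Proof of Lemma 2.3.* (a) ReLU networks are dense in $C([0,1]^d)$, so the nets of Lemma A.1 may be taken to consist of networks. For positive integers $s,h,h'$, multiply such a $2^{-h'}$-net of $\mathcal H^s([0,1]^d,1)$ by $2^h$. Give each of its elements the complexity $s+h+h'$ plus the log-cardinality of the net. The union of these families satisfies condition (i).

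For (ii), let $s=\lceil\beta\rceil$ and let $K\ge1$ be an integer. Take the Taylor polynomials of $g$ of degree $s-1$ at the points of the grid of mesh $1/K$. Glue them by a smooth partition of unity at scale $1/K$, and call the result $g_K$. Within distance $O(1/K)$ of its base point, each polynomial differs from $g$ by $O(bK^{-\beta})$. Its difference with a neighboring polynomial has derivatives of order $i$ of size $O(bK^{i-\beta})$ there. By Leibniz's rule,
$$\|g-g_K\|_\infty\le CbK^{-\beta},\qquad g_K\in\mathcal H^s([0,1]^d,CbK^{s-\beta}).$$
Choose $K\asymp(b/\epsilon)^{1/\beta}$ so that the first bound is at most $\epsilon/2$. Let $h$, and then $h'$, be the least positive integers with $2^h\ge CbK^{s-\beta}$ and $2^{h-h'}\le\epsilon/2$. Then $2^{h'}\lesssim K^s$. Hence some element of complexity $O(K^d+\log b)$ is within $\epsilon$ of $g$.

(b) A network in $\mathcal F_{M,L}$ has at most $(L+1)(M+1)^2$ parameters, each taking at most $(M+1)^{4(L+1)}$ values. Hence $\sum e^{-\Delta}\le\sum_{h,L,M\ge1}e^{-h-L-M}\le1$.

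Consider a network of width $M\ge d$ with parameters in $[-1,1]$. On $[0,1]^d$, the output of its $i$th layer is bounded by $(M+1)^i$. By induction, moving each parameter by at most $\tau$ within $[-1,1]$ changes this output by at most $i\tau(M+1)^i$. Rounding the network into $\mathcal F_{M,L}$ therefore changes it by at most $(L+1)(M+1)^{-2(L+1)}\le2^{-L}$.

Let $h$ be the least positive integer with $2^h\ge b\sqrt d$. Apply Lemma A.2 to $2^{-h}g$ with $M'=d+1$, round, and multiply by $2^h$. The error is $O(bL'^{-2\beta/d})$. It is at most $\epsilon$ for some $L'\asymp(b/\epsilon)^{d/(2\beta)}$, and then $\Delta\lesssim(b/\epsilon)^{d/\beta}+\log b$. ∎

### A.2. An elementary series

**Lemma A.3.** *Let $\varrho>1$ and $\zeta,D_1,D_2>0$. For $N,n\ge2$,*
$$\sum_{h\ge0}\varrho^{-\zeta h}\min\Big\{1,\Big(\frac{\varrho^{hD_1}}N\vee\frac{\varrho^{hD_2}}n\Big)^\theta\Big\}\asymp\Psi_{\zeta/D_1}(N)+\Psi_{\zeta/D_2}(n). \tag{3}$$

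*Proof.* The left side is comparable to the sum of two series of the form $\sum_h\varrho^{-\zeta h}\min\{1,(\varrho^{hD}/x)^\theta\}$. The terms with $\varrho^{hD}>x$ have a sum of order $x^{-\zeta/D}$. The number of remaining terms is of order $\log x$, and their sum is $x^{-\theta}\sum_h\varrho^{(\theta D-\zeta)h}$. This is of order $x^{-\theta}$, $x^{-\theta}\log x$ or $x^{-\zeta/D}$ when $\theta D-\zeta$ is negative, zero or positive, respectively. ∎

### A.3. A general lower bound

The next lemma applies Assouad's method [11] on many shells at once. On each shell we perturb only one of the two distributions, as in the bounded case treated in Remark 9 of [5].

**Lemma A.4.** *Let $\mathcal J$ be a finite set of positive integers. For $j\in\mathcal J$, let $t_j\ge1$, $b_j\ge1$ and $p_j>0$, with $\sum_jt_jp_j\le1/2$. There is a finite class $\mathcal C_0$ of pairs with Lebesgue densities such that, for every pair in it:*

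*(a) $P(A_j)=p_j$ for $j\in\mathcal J$, and the remaining mass lies in $A_0$;*

*(b) $r_0\le1$ on $A_0$, and $r_0\le2t_j$ on $A_j$ for $j\in\mathcal J$;*

*(c) $r_0\in\mathcal H^\beta_{\rm Loc}(\mathbb R^d,B_u)$, where, with $\max\emptyset=0$,*
$$B_u=1+C_0\max\{(2^{1-j}u)^\beta t_jb_j:\ j\in\mathcal J,\ 2^{j-1}<u\}.$$

*Moreover, for $\nu\in\{2,3\}$,*
$$\mathcal M_\nu(\mathcal C_0)\ge c_0\sum_{j\in\mathcal J}t_j^\nu p_j\min\Big\{1,\Big(\frac{b_j^{d/\beta}}{p_j(N\wedge t_jn)}\Big)^\theta\Big\}. \tag{4}$$
*The positive constants $c_0$ and $C_0$ depend only on $\beta$ and $d$.*

*Proof.* **Step 1. Construction.** Let $H=[5/8,7/8]^d$. Fix a smooth function $\Theta$ with values in $[0,1]$ that equals one on $H$ and is supported in $(1/2,1)^d$. Fix a smooth $\psi\not\equiv0$ supported in $(0,1)^d$, with $|\psi|\le1$ and $\int\psi=0$. Put
$$n_j=N\wedge t_jn,\qquad K_j=\big\lceil(b_j^2n_jp_j)^{1/(2\beta+d)}\big\rceil,\qquad \epsilon_j=\tfrac14\min\{1,b_jK_j^{-\beta}\}.$$
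Then
$$n_jp_j\epsilon_j^2K_j^{-d}\le\tfrac1{16},\qquad \epsilon_j^2\gtrsim\min\big\{1,\big(b_j^{d/\beta}/(n_jp_j)\big)^\theta\big\}. \tag{5}$$

Split $2^jH\subset A_j$ into $K_j^d$ congruent cubes $\Gamma$, and let $\psi_\Gamma$ be $\psi$ rescaled to $\Gamma$. For signs $\sigma=(\sigma_\Gamma)$, put $\eta_j=\epsilon_j\sum_{\Gamma\subset2^jH}\sigma_\Gamma\psi_\Gamma$. Let $U_j$ be the uniform law on $2^jH$. On this cube, define
$$\begin{aligned}dP&=p_j\,dU_j,& r_0&=t_j(1+\eta_j),&&\text{if }t_jn\le N,\\ dP&=p_j(1+\eta_j)\,dU_j,& r_0&=t_j/(1+\eta_j),&&\text{if }t_jn>N.\end{aligned}$$
Spread the remaining mass of $P$ uniformly over $A_0$. Outside the cubes $2^jH$, let
$$r_0(x)=r_*+\sum_j(t_j-r_*)\Theta(2^{-j}x),\qquad r_*=\frac{1-\sum_jt_jp_j}{1-\sum_jp_j}\in[1/2,1].$$
Then $\int r_0\,dP=1$, and (a) and (b) hold.

**Step 2. Smoothness.** We have $r_0=r_*+\sum_jR_j(2^{-j}\,\cdot)$, where $R_j$ is supported in $(1/2,1)^d$. The function $R_j$ is $(t_j-r_*)\Theta$ plus disjointly supported bumps, whose derivatives of order $i\le\lceil\beta\rceil$ are $O(t_j\epsilon_jK_j^i)$. The Hölder norm of a sum of disjointly supported functions is at most twice the largest of their norms. Since $\epsilon_jK_j^\beta\le b_j$, the Hölder norm of $R_j$ on $\mathbb R^d$ is $O(t_jb_j)$.

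The function $x\mapsto R_j(2^{-j}(2ux-u1_d))$ vanishes on $[0,1]^d$ unless $2^{1-j}u>1$. In that case the dilation multiplies the norm by at most $(2^{1-j}u)^\beta$. These functions have disjoint supports, which gives (c).

**Step 3. Testing.** Changing one sign $\sigma_\Gamma$ in shell $j$ changes the law of only one of the two samples. Bound the Kullback–Leibler divergence of each observation by its $\chi^2$ divergence. By (5), the divergence between the two laws of the data is at most $\frac{16}3n_jp_j\epsilon_j^2K_j^{-d}\le1/3$. By Pinsker's inequality, their total variation distance is below $1/2$. Under the uniform prior on $\sigma$, every estimator of $\sigma_\Gamma$ therefore errs with probability at least $1/4$.

On $\Gamma$, the two possible ratios differ by at least $2t_j\epsilon_j|\psi_\Gamma|$, and $r_0^{\nu-2}dP\ge\frac34t_j^{\nu-2}p_j\,dU_j$. Given $\tilde r$, estimate $\sigma_\Gamma$ by the sign whose ratio is closer to $\tilde r$ in $L^2(\Gamma,U_j)$. An error forces a loss of at least $\frac34t_j^\nu p_j\epsilon_j^2K_j^{-d}\|\psi\|_2^2$ on $\Gamma$. Summing over all cubes and using (5) proves (4). ∎

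## Appendix B. Proofs of main results

### B.1. Proof of Theorem 3.1

In this subsection, constants depend only on $\beta$ and $d$. We often use
$$2v_l\le v_{l+1}\le4v_l,\qquad \theta d/\beta=2(1-\theta).$$
Let $e_{jl}=4^l\,\mathbb E\int_{S_j}(\hat g_{jl}-g_l)^2dP$.

**Lemma B.1** (Error decomposition). *We have $\mathcal R_\nu(\hat r)\le8\sum_{j,l}2^{(\nu-2)l}e_{jl}$.*

*Proof.* Fix $x$ with $r_0(x)\ge0$. For $y\in[\lambda_l,2]$, let
$$H_{jl}(y)=2^l\min\{y,\ 2(y-\lambda_l),\ 2\chi_j(x)\}.$$
This function has values in $[0,2^{l+1}]$, is $2^{l+1}$-Lipschitz, and vanishes if $x\notin S_j$.

We have $H_{jl}(g_l(x))\le r_0(x)$ for all $j$ and $l$. Indeed, either $g_l(x)=\lambda_l$ and the left side is zero, or $2^lg_l(x)\le r_0(x)$. Equality holds for the pair with $x\in A_j$ and $r_0(x)\in I_l$.

If $\hat r(x)\le r_0(x)$, take that pair. Otherwise, take a pair that attains the maximum in (2). In both cases $x\in S_j$, $r_0(x)\le2^{l+1}$, and
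$$|\hat r(x)-r_0(x)|\le|H_{jl}(\hat g_{jl}(x))-H_{jl}(g_l(x))|\le2^{l+1}|\hat g_{jl}(x)-g_l(x)|.$$
Thus $(\hat r-r_0)^2r_0^{\nu-2}\le\sum_{j,l}2^{\nu(l+1)}(\hat g_{jl}-g_l)^2\mathbf 1_{S_j}$ holds $P$-almost surely. Integrating gives the claim. ∎

We now fix $j$ and drop it from the notation. Write
$$S=S_j,\qquad B=B_{2^{j+1}},\qquad p_i=P(S\cap\{r_0\in I_i\}),$$
$$\Phi_i=\min\{4^ip_i,\ (p_iB^2)^{1-\theta}v_i^\theta\}.$$
Sums over $i$ are restricted to $i\ge0$. If $p_i>0$, then $2^i\le B$. Consequently,
$$\Phi_i\ge\min\{4^ip_i,v_i\}. \tag{6}$$

For a given $l$, put $z=r_0/2^l$ and $g=g_l$. For $f$ with values in $[\lambda_l,2]$, let $\hat{\mathcal E}(f)=\hat J_l(f)-\hat J_l(g)$. Its expectation is
$$\begin{aligned}\mathcal E(f)&=\int_S\{f^2-g^2-2z(f-g)\}\,dP\\&=\int_S\{(f-g)^2+2|f-g||z-g|\}\,dP.\end{aligned} \tag{7}$$
The second equality holds because $g$ is the projection of $z$ onto $[\lambda_l,2]$, so that $(f-g)(g-z)\ge0$. The last term in (7) controls the variance caused by large values of $r_0$.

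**Lemma B.2** (Stochastic error). *There is a random variable $W>0$ with $\mathbb EW\le2$ such that, for all $\phi\in\mathcal D_0$,*
$$\mathcal E(\hat g_l)\le2\hat{\mathcal E}(f_\phi)+\frac{128}{N_l}\{\Delta(\phi)+\log W\}. \tag{8}$$
*In particular, $e_l\le2\cdot4^l\mathcal E(f_\phi)+128v_l\{\Delta(\phi)+1\}$.*

*Proof.* Fix $f$, and let $U=(f^2-g^2)\mathbf 1_S$ and $V=2(f-g)\mathbf 1_S$. Both are bounded by $4$ in absolute value. Since $z\le2+|z-g|$ and $|f-g|\le2$, (7) gives
$$\int U^2dP\le16\,\mathcal E(f),\qquad 2^{-l}\int V^2dQ=4\int_Sz(f-g)^2dP\le8\,\mathcal E(f).$$
Let $\gamma=N_l/64$. By independence and the inequality $e^y\le1+y+y^2$ for $|y|\le1$,
$$\log\mathbb Ee^{-\gamma\hat{\mathcal E}(f)}\le-\gamma\mathcal E(f)+\gamma^2\Big(\frac{16}N+\frac8{2^ln}\Big)\mathcal E(f)\le-\frac\gamma2\mathcal E(f).$$
Hence
$$W=\sum_{\phi\in\mathcal D_0}\exp\{\gamma\mathcal E(f_\phi)/2-\gamma\hat{\mathcal E}(f_\phi)-\Delta(\phi)\}$$
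has expectation at most $2$. Keeping only the term of $\hat\phi_l$ and using the minimality in (1) gives (8). The last claim follows from (7) and Jensen's inequality. ∎

**Lemma B.3** (Approximation error). *Let $2^l\le2B$ and $0<\delta\le B$. Some $\phi\in\mathcal D$ satisfies*
$$\Delta(\phi)\lesssim(B/\delta)^{d/\beta}+\log(2B/2^l),\qquad 4^l\mathcal E(f_\phi)\le8\sum_{i\ge l-1}p_i\min\{\delta^2,2^{l+i}\}.$$

*Proof.* Put $\epsilon=\delta/2^l$. The function $(z-\epsilon/2)\circ\pi_j^{-1}$ belongs to $\mathcal H^\beta([0,1]^d,2B/2^l)$. Approximating it within $\epsilon/2$ gives a network $\phi$ with the stated complexity such that $z-\epsilon\le\phi\circ\pi_j\le z$ on $S$.

It follows that $0\le g-f_\phi\le\epsilon$ on $S$, and that $f_\phi=g$ wherever $z\le\lambda_l$ or $z\ge2+\epsilon$. So the integrand in (7) vanishes unless $z>\lambda_l$. It is at most $4z$ by its first form, and at most $3\epsilon^2$ by its second form. Finally, $z>\lambda_l$ implies that $r_0\in I_i$ for some $i\ge l-1$, and then $z\le2^{i+1-l}$. ∎

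The remainder $v_l$ in Lemma B.2 is not summable over $l$. The next lemma shows that high bands are rarely used. Let $F_l$ be the event $\{\hat\phi_l\ne0\}$, and let $l_0$ be the least nonnegative integer such that
$$\sum_{i>l_0}4^ip_i\le v_{l_0}. \tag{9}$$
This integer exists because $p_i=0$ for all large $i$.

**Lemma B.4** (High bands). *For $l\ge l_0+12$, we have $\mathbb P(F_l)\le e^{10}\,2^{-8(l-l_0)}$.*

*Proof.* Here $\lambda_l=1/2$. For $\phi\in\mathcal D$, let $w=(f_\phi-1/2)\mathbf 1_S\in[0,3/2]$ and
$$Z_\phi=\frac2{2^ln}\sum_{i=1}^nw(X^t_i)-\frac1N\sum_{i=1}^Nw(X^s_i).$$
Since $f_\phi^2-1/4\ge w$ on $S$, the event $F_l$ implies that $Z_\phi\ge64\Delta(\phi)/N_l$ for some $\phi\in\mathcal D$.

Define $\omega$ by $e^{8\omega}=2^{l-l_0}$, so that $\omega\ge1$, and let $\gamma=\omega N_l$. We have $e^y-1\le ye^{3\omega}$ on $[0,3\omega]$, and $1-e^{-y}\ge y/(1+y)\ge ye^{-\omega}$ on $[0,3\omega/2]$. Therefore,
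$$\begin{aligned}\log\mathbb Ee^{\gamma Z_\phi}&\le\int\big\{nr_0\big(e^{2\gamma w/(2^ln)}-1\big)-N\big(1-e^{-\gamma w/N}\big)\big\}\,dP\\&\le\gamma\int w\,\big(2^{1-l}e^{3\omega}r_0-e^{-\omega}\big)\,dP.\end{aligned}$$
The last integrand is positive only where $r_0>\tau$, with
$$\tau=2^{l-1}e^{-4\omega}=2^{(l+l_0)/2-1}\ge2^{l_0+1}.$$
By (9),
$$\int_{S\cap\{r_0>\tau\}}r_0\,dP\le\frac1\tau\sum_{i>l_0}4^{i+1}p_i\le\frac{4v_{l_0}}\tau.$$
Since $v_{l_0}/v_l\le e^{-8\omega}$, we obtain
$$\log\mathbb Ee^{\gamma Z_\phi}\le24\,\omega e^{7\omega}v_{l_0}/v_l\le24\,\omega e^{-\omega}\le9 .$$
Markov's inequality, a union bound and $\Delta\ge1$ give
$$\mathbb P(F_l)\le e^9\sum_{\phi\in\mathcal D}e^{-64\omega\Delta(\phi)}\le e^{10-64\omega},$$
which is the claim. ∎

*Proof of Theorem 3.1.* For $p_i>0$, let $\delta_i$ solve $p_i\delta_i^2=v_i(B/\delta_i)^{d/\beta}$. Both sides then equal $(p_iB^2)^{1-\theta}v_i^\theta$. Call the level $i$ *resolved* if $p_i>0$ and $\delta_i\le2^i$. We have $\Phi_i=p_i\delta_i^2$ for a resolved level, and $\Phi_i=4^ip_i$ for any other level.

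**Step 1. Bands $l$ with a resolved level $i\ge l-1$.** Let $\delta$ be the minimum of $2^{-\theta(i-l+1)/2}\delta_i$ over the resolved $i\ge l-1$. Suppose that it is attained at $i_*$, and put $h=i_*-l+1\ge0$. Since $\delta\le\delta_{i_*}\le2^{i_*}\le B$ and $2^l\le2^{i_*+1}$, Lemma B.3 applies.

For resolved $i\ge l-1$, we have $p_i\delta^2\le2^{-\theta(i-l+1)}\Phi_i$. For the other levels, $2^{l+i}p_i=2^{l-i}\Phi_i$. Moreover,
$$(B/\delta)^{d/\beta}=2^{(1-\theta)h}(B/\delta_{i_*})^{d/\beta}\gtrsim1+\log(2^hB/\delta_{i_*})\ge1+\log(2B/2^l).$$
As $v_l\le4\cdot2^{-h}v_{i_*}$, the network of Lemma B.3 satisfies $v_l\{\Delta(\phi)+1\}\lesssim2^{-\theta h}\Phi_{i_*}$. Lemma B.2 now yields
$$e_l\lesssim\sum_{i\ge l-1}2^{-\theta(i-l)}\Phi_i. \tag{10}$$

**Step 2. Bands $l$ with no resolved level $i\ge l-1$.** Let $\mu=\int_{S\cap\{z>\lambda_l\}}z\,dP$. Then
$$4^l\mu\le2\sum_{i\ge l-1}2^{l+i}p_i=2\sum_{i\ge l-1}2^{l-i}\Phi_i .$$
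Outside $F_l$, we have $\hat g_l=\lambda_l$, and $\int_S(\hat g_l-g)^2dP\le\mathcal E(\lambda_l)\le4\mu$. On $F_l$, this integral is at most $4P(S)$. By (8) with $\phi=0$, it is also at most $2Y+128N_l^{-1}(\log W)_+$, where
$$Y=\frac2{2^ln}\sum_{i=1}^n\{(g-\lambda_l)\mathbf 1_S\}(X^t_i)\ge0,\qquad \mathbb EY\le4\mu.$$
Since $(\log W)_+^2\le W$, the Cauchy–Schwarz inequality gives $\mathbb E[(\log W)_+\mathbf 1_{F_l}]\le\{2\mathbb P(F_l)\}^{1/2}$. Taking the better of the two resulting bounds, we get
$$e_l\lesssim\sum_{i\ge l-1}2^{l-i}\Phi_i+\rho_l\,\mathbb P(F_l)^{1/2},\qquad \rho_l=\min\{v_l,4^lP(S)\}. \tag{11}$$

**Step 3. The remainder in (11).** We have $2\rho_l\le\rho_{l+1}\le4\rho_l$, and Lemma B.4 shows that $\mathbb P(F_l)^{1/2}\lesssim2^{-4(l-l_0)_+}$. Because $\nu\le3$,
$$\sum_{l\ge0}2^{(\nu-2)l}\rho_l\,\mathbb P(F_l)^{1/2}\lesssim2^{(\nu-2)l_0}\rho_{l_0}. \tag{12}$$
By (6),
$$\sum_{i\ge l_0}\Phi_i\ge\min\Big\{\sum_{i\ge l_0}4^ip_i,\ v_{l_0}\Big\}.$$
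If $l_0=0$, the right side is at least $\rho_0$. If $l_0\ge1$, the minimality of $l_0$ gives $\sum_{i\ge l_0}4^ip_i>v_{l_0-1}\ge v_{l_0}/4$. In both cases $\rho_{l_0}\le4\sum_{i\ge l_0}\Phi_i$. Hence the right side of (12) is at most $4\sum_i2^{(\nu-2)i}\Phi_i$.

**Step 4. Conclusion.** Sum (10) and (11) over $l$ with weights $2^{(\nu-2)l}$. For each $i$, the sum over $l\le i+1$ is geometric. Together with Step 3, this gives
$$\sum_l2^{(\nu-2)l}e_l\lesssim\sum_i2^{(\nu-2)i}\Phi_i.$$
The quantity $\Phi_i$ is subadditive in $p_i$ and nondecreasing in $B$. Also $p_i=\sum_{|j'-j|\le1}p_{j'i}$, and $B\le B_{2^{j'+2}}$ for each such $j'$. Summing over $j$ and applying Lemma B.1 proves the theorem. ∎

### B.2. Proofs of Corollary 3.2 and Theorem 3.3

*Proof of Corollary 3.2.* Use the second entry of the minimum in Theorem 3.1, with $p_{ji}\le P(A_j)$ and $v_i\le4^i/(N\wedge n)$. Writing $B=B_{2^{j+2}}$, only the levels with $2^i\le B$ contribute, and
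$$B^{2(1-\theta)}\sum_{2^i\le B}2^{(\nu-2+2\theta)i}\lesssim B^\nu.$$
Summing over $j$ gives the claim. ∎

*Proof of Theorem 3.3.* For $j\ge1$, Markov's inequality gives $P(A_j)\le c'\exp(-\varsigma2^{j-1})$. The series in Corollary 3.2 is therefore bounded uniformly over the class.

For the lower bound, let $m\ge\beta$, and choose $j_0\ge1$ such that
$$C_0\,2^{(1-j_0)m}\le1. \tag{13}$$
Apply Lemma A.4 with $\mathcal J=\{j_0\}$, $t_{j_0}=b_{j_0}=1$ and a constant $p_{j_0}\le1/2$. Assumption (i) follows from (c) and (13). By (a) and (b), both exponential moments are at most $e^\varsigma+p_{j_0}\exp(\varsigma2^{j_0})$, which is at most $c'$ if $p_{j_0}$ is small enough. The right side of (4) is of order $(N\wedge n)^{-\theta}$. ∎

### B.3. Proof of Theorem 4.1

Sufficiency follows from Corollary 3.2, since $B_{2^{j+2}}\lesssim B_{2^j}$.

Suppose that the series diverges. Let $t_j=G(2^{j-1})/C_0$. Then $t_j\asymp B_{2^j}$ and $t_j\gtrsim2^{j\beta}$, so we can choose $j_1\ge1$ with $\sum_{j\ge j_1}t_j^{-1}\le1/2$. For $j\ge j_1$, put $b_j=1$ and $p_j=\bar p_j\wedge t_j^{-2}$. Then $t_j\ge1$ and $\sum_jt_jp_j\le1/2$. For $u>2^{j-1}$, the monotonicity of $G(u)/u^\beta$ gives $C_0(2^{1-j}u)^\beta t_j\le G(u)$.

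For every finite set of indices $j\ge j_1$ with $p_j>0$, Lemma A.4 therefore produces a subclass of $\mathcal C$. Taking the supremum over these sets, we obtain for $N=n$ that
$$n^\theta\mathcal M_\nu(\mathcal C)\ge c_0\sum_{j\ge j_1}t_j^\nu\min\{n^\theta p_j,\ p_j^{1-\theta}\}.$$
As $n\to\infty$, the sum increases to $\sum_jt_j^\nu p_j^{1-\theta}$. If $p_j=t_j^{-2}$ infinitely often, then infinitely many terms of this series are at least one. Otherwise $p_j=\bar p_j$ for all large $j$. In either case the series diverges. ∎

### B.4. Proof of Theorem 4.2

**Upper bound.** Let $\bar k>\nu$. Assumption (i) gives $|r_0(x)|\le c(1+\|x\|_\infty^m)$. With (ii), this implies $P(r_0>u)\lesssim u^{-\bar k}$ for $u\ge1$.

For an integer $h\ge0$, let $\mathcal G_h$ be the set of pairs $(j,i)$ with $h\le\max\{aj,\bar ki\}<h+1$. If $h\ge1$, every point of a corresponding set $A_j\cap\{r_0\in I_i\}$ satisfies $\|x\|_\infty>2^{h/a-1}$ or $r_0(x)>2^{h/\bar k}$. Hence $\sum_{\mathcal G_h}p_{ji}\lesssim2^{-h}$ for all $h\ge0$. The first entries of the minimum in Theorem 3.1 thus satisfy
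$$\sum_{\mathcal G_h}2^{\nu i}p_{ji}\lesssim2^{-\zeta h}.$$

For the second entries, use $p_{ji}\lesssim2^{-h}$ and sum the geometric series over $j<(h+1)/a$ and $i<(h+1)/\bar k$. Up to a constant, their weighted sum is at most
$$2^{(\nu-2)h/\bar k}\,2^{(2m/a-1)(1-\theta)h}\Big(\frac{2^{2h/\bar k}}N\vee\frac{2^{h/\bar k}}n\Big)^\theta=2^{-\zeta h}\Big(\frac{2^{hD_1}}N\vee\frac{2^{hD_2}}n\Big)^\theta,$$
where we used $\theta d/\beta=2(1-\theta)$. So $\mathcal R_\nu(\hat r)$ is at most a constant times the series (3) with $\varrho=2$, and Lemma A.3 gives the upper bound.

**Lower bound.** If $\bar k<\nu$, replacing $k$ by $\nu$ shrinks the class and makes $\bar k=\nu$. We may therefore assume that $\bar k\ge\nu$.

Take $j_0$ as in (13). For $j=j_0+h$ with $0\le h\le h_*$, let
$$t_j=2^{ah/\bar k},\qquad b_j=2^{(m-a/\bar k)h},\qquad p_j=c_12^{-ah}.$$
Here $b_j\ge1$ because $\bar k\ge a/m$. Since $\bar k>1$, we have $\sum_jt_jp_j\le1/2$ if $c_1$ is small. For $u>2^{j-1}$, the inequality $m\ge\beta$ gives
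$$C_0(2^{1-j}u)^\beta t_jb_j\le C_0(2^{1-j}u)^m2^{mh}\le u^m.$$
Thus the pairs of Lemma A.4 satisfy (i). For $u\ge1$, they also satisfy
$$P(\|x\|_\infty>u)\le\sum_{2^j>u}p_j\lesssim c_1u^{-a},\qquad P(r_0>u)\le\sum_{2t_j>u}p_j\lesssim c_1u^{-\bar k}.$$
Hence they belong to $\mathcal C$ for some $c_1>0$ that does not depend on $h_*$, $N$ or $n$.

Finally,
$$t_j^\nu p_j=c_12^{-a\zeta h},\qquad \frac{b_j^{d/\beta}}{p_j}=\frac{2^{ahD_1}}{c_1},\qquad \frac{b_j^{d/\beta}}{p_jt_j}=\frac{2^{ahD_2}}{c_1}.$$
Letting $h_*\to\infty$ in (4) shows that $\mathcal M_\nu(\mathcal C)$ is at least a constant times the series in (3) with $\varrho=2^a$. If $\bar k>\nu$, Lemma A.3 gives the stated rate. If $\bar k=\nu$, then $\zeta=0$ and the series diverges. ∎
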